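# A Short Proof of Rudemo's Results on Risk Estimation for Histograms and Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rudemo's estimator of the quadratic risk of a linear density estimator is unbiased and, under his two moment conditions, has variance O(1/n). This is proved without the theory of U-statistics, by writing the estimator as an average of n sums of independent terms. The consequence for choice among finitely many estimators is derived, and is shown to need a proviso on ties. Choice among all bandwidths is then treated by second moments alone. For a square integrable density on the line and a symmetric kernel satisfying a smoothness and a moment condition, the mean integrated squared error evaluated at the chosen bandwidth is asymptotically minimal in probability.

*Key words:* risk estimation, cross-validation, histogram, kernel estimator, independent blocks, bandwidth choice

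## 1. Introduction

Let a sample $X_1,\dots,X_n$, $n\ge2$, be drawn independently from an unknown density $f$ on the real line. Histograms, kernel estimators and orthogonal series estimators of $f$ all have the form

$$\hat f(x)=\frac1n\sum_{i=1}^n g(x,X_i)\tag{1.1}$$

with a measurable function $g$. Fix a weight function $\varrho\ge0$, and write $\langle u,v\rangle=\int uv\varrho\,dx$ and $\|u\|^2=\langle u,u\rangle$. When $\|f\|$ is finite, the quadratic risk $E\|\hat f-f\|^2$ exceeds

$$Q=E\|\hat f\|^2-2\int f(x)\varrho(x)\,E\hat f(x)\,dx\tag{1.2}$$

by $\|f\|^2$, which is the same for all estimators. Rudemo (1982) proposed to choose $g$ by minimizing

$$\hat Q=\|\hat f\|^2-\frac{2}{n(n-1)}\sum_{i\ne j}\varrho(X_i)\,g(X_i,X_j).\tag{1.3}$$

The leave-one-out version of this criterion was also proposed by Bowman (1984). The main theoretical result of Rudemo's paper, his (2.6) and (2.7), is that $E\hat Q=Q$ and that, under two moment conditions, $\operatorname{Var}\hat Q=O(1/n)$ for fixed $g$.

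Rudemo refers the variance bound to Theorem 5.2 of Hoeffding (1948). To follow that route one recasts $\hat Q$ as a U-statistic, with a symmetric kernel depending on $n$, and then uses Hoeffding's analysis of its variance. Other routes are the covariance count in van der Vaart (1998, Chapter 12), the averaging over all orderings of the sample in Hoeffding (1963, Section 5), and the inequality of Efron & Stein (1981). For projection estimators, exact expressions for the mean and variance of cross-validation criteria are given by Celisse (2014).

In Section 2 we sort the terms of (1.3) by the value of $i+j$ modulo $n$. After that, only two facts are needed: variances of independent terms add, and standard deviations obey the triangle inequality. The principle of splitting a dependent sum into sums of independent terms is not ours. It goes back to Hoeffding (1963), was developed by Janson (2004), and is applied to U-statistics through edge colourings by Ke (2026), which is the closest work we know. Sorting by $i+j$ is the classical schedule for a round-robin tournament. It suits the present problem because it handles the diagonal and the unsymmetric terms of (1.3) as they stand. Section 3 draws the consequence for finite families of estimators.

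Rudemo asked for a convergence theorem that allows infinitely many estimators. For kernel estimators such theorems were obtained by Hall (1983) and, for bounded densities, by Stone (1984); see also Nolan & Pollard (1987). Their proofs control the criterion uniformly in the bandwidth by moments of high order or by empirical process methods. In Section 4 we obtain a result of this kind by integrating one variance bound. It allows any square integrable density and kernels such as the normal and Epanechnikov kernels. Its conclusion concerns the risk function and holds in probability, so it does not contain Stone's theorem.

## 2. Mean and variance of the risk estimator

Put $G_i=g(\cdot,X_i)$ and $g_1(x)=Eg(x,X_1)$. If the random variables $\|G_1\|^2$ and $\varrho(X_1)g(X_1,X_2)$ are integrable, then

$$E\hat Q=Q.\tag{2.1}$$

If they have finite second moments, denoted by $A^2$ and $B^2$, then for every $n\ge2$

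$$\operatorname{Var}\hat Q\le\frac{2c^2}{n},\qquad c=A+4B.\tag{2.2}$$

To prove (2.1), observe that the first term of (1.2) is the expectation of the first term of (1.3). Each of the $n(n-1)$ summands in (1.3) has expectation $\int f\varrho g_1\,dx$ by Fubini's theorem, and $g_1=E\hat f$.

To prove (2.2), expand the square in (1.3). This gives

$$\hat Q=\frac1{n^2}\sum_{i,j}Y_{ij},\qquad Y_{ij}=\langle G_i,G_j\rangle-\frac{2n}{n-1}\,\varrho(X_i)g(X_i,X_j)\,1_{\{i\ne j\}}.\tag{2.3}$$

Since $|\langle G_i,G_j\rangle|\le(\|G_i\|^2+\|G_j\|^2)/2$, every $Y_{ij}$ has standard deviation at most $c$.

For $k=1,\dots,n$ let $S_k$ be the sum of those $Y_{ij}$ for which $i+j\equiv k \pmod n$. This congruence gives each index exactly one partner, possibly itself. Hence $S_k$ is a sum of blocks $Y_{ii}$ and $Y_{ij}+Y_{ji}$, no two of which involve the same observation, and the blocks are independent. A block uses either one observation and has variance at most $c^2$, or two observations and has variance at most $4c^2$. Thus $\operatorname{Var}S_k\le2nc^2$, and the triangle inequality gives

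$$(\operatorname{Var}\hat Q)^{1/2}\le\frac1{n^2}\sum_{k=1}^n(\operatorname{Var}S_k)^{1/2}\le c\sqrt{2/n}.$$

This completes the proof.

The conditions for (2.2) are exactly Rudemo's. For (2.1) he assumes that $E\|G_1\|^2$ is finite and that $f\varrho g_1$ is integrable. These imply our conditions if $g\ge0$, and also, by the Cauchy–Schwarz inequality, if $\|f\|<\infty$. In any remaining case our second condition only says that the summands in (1.3) have an expectation.

*Example 1. Histograms and bounded kernels.* Take $\varrho\equiv1$. For a histogram with cells of width $h$ we have $A=1/h$ and $B\le1/h$, so $\operatorname{Var}\hat Q\le50/(nh^2)$ for every density $f$. For $g(x,y)=h^{-1}K((x-y)/h)$, where $K$ is a bounded probability density, the same bound holds with the extra factor $(\sup K)^2$.

*Example 2. The leave-one-out criterion.* Rudemo's second criterion replaces $\|\hat f\|^2$ in (1.3) by its average over the $n$ samples with one observation deleted. In (2.3) this multiplies $\langle G_i,G_j\rangle$ by $n/(n-1)$ when $i=j$ and by $n(n-2)/(n-1)^2$ otherwise. Both factors are at most 2, so the same proof gives (2.2) with $c=2A+4B$.

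## 3. Choice among finitely many estimators

Consider $m$ estimators of the form (1.1), indexed by $\alpha$, and assume that (2.2) holds for all of them with a common $c$. Let $\hat\alpha$ minimize $\hat Q_\alpha$. Then

$$E\left(Q_{\hat\alpha}-\min_\alpha Q_\alpha\right)\le2c\sqrt{m/n}.\tag{3.1}$$

To see this, put $D_\alpha=\hat Q_\alpha-Q_\alpha$ and let $\beta$ minimize $Q_\alpha$. Then

$$Q_{\hat\alpha}-Q_\beta\le D_\beta-D_{\hat\alpha}\le\Big(2\sum_\alpha D_\alpha^2\Big)^{1/2},$$

and (3.1) follows from Jensen's inequality, (2.1) and (2.2).

Now keep the family fixed and let $n\to\infty$. For each member,

$$Q=Q^\infty+\frac1n\left(E\|G_1\|^2-\|g_1\|^2\right),\qquad Q^\infty=\|g_1\|^2-2\int f\varrho g_1\,dx.$$

So $E(\hat Q_\alpha-Q_\alpha^\infty)^2=O(1/n)$, and Chebyshev's inequality gives

$$P(\hat\alpha\text{ minimizes }Q_\alpha^\infty)=1-O(1/n).\tag{3.2}$$

If the minimizer of $Q_\alpha^\infty$ is unique, it also minimizes $Q_\alpha$ for all large $n$. A risk-minimizing estimator is then chosen with probability tending to one.

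Rudemo states this last conclusion without a proviso on ties. For the limiting risk it holds in general, by (3.2). For the risk at sample size $n$ some proviso is necessary.

*Example 3. Two histograms with the same limiting risk.* Let $f$ be uniform on $(0,1)$ and $\varrho\equiv1$. The histograms with one cell and with two equal cells on $(0,1)$ have risks $0$ and $1/n$. If $\Delta$ is the difference between the two cell counts, (1.3) gives

$$\hat Q_2-\hat Q_1=\frac1{n-1}\left(2-\frac{n+1}{n^2}\Delta^2\right).$$

As $\Delta/\sqrt n$ is asymptotically standard normal, the inferior histogram is chosen with probability tending to $P(\chi_1^2>2)\approx0.157$.

## 4. Choice among all bandwidths

In this section $\varrho\equiv1$, and we assume that $\|f\|<\infty$. Let $K$ be a bounded symmetric probability density with finite second moment. Assume that $xK(x)$ is absolutely continuous and that

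$$L(x)=-(xK(x))'$$

is bounded and integrable. The normal, triangular and Epanechnikov kernels qualify, but the uniform kernel does not.

For any function $v$ put $v_h(x)=h^{-1}v(x/h)$. Let $R(h)$ be the risk $E\|\hat f-f\|^2$ and $\hat Q(h)$ the criterion (1.3) for $g(x,y)=K_h(x-y)$. The letter $C$ denotes positive constants that depend only on $K$ and $f$.

We shall show that for all large $n$ there is a random variable $W_n\ge0$ with $EW_n\le Cn^{-1/20}$ such that, almost surely, for all $h,h'>0$,

$$\left|\,[\hat Q(h)-\hat Q(h')]-[R(h)-R(h')]\,\right|\le W_n\,[R(h)+R(h')].\tag{4.1}$$

Suppose that $\hat h$ minimizes $\hat Q$ over a set $H_n\subset(0,\infty)$, which may be the whole half-line. Then (4.1) gives $(1-W_n)R(\hat h)\le(1+W_n)R(h)$ for every $h\in H_n$, and hence

$$\frac{R(\hat h)}{\inf_{h\in H_n}R(h)}=1+O_P(n^{-1/20}).\tag{4.2}$$

Here $R(\hat h)$ is the non-random function $R$ evaluated at $\hat h$.

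**The risk function.** Put

$$b(h)=\|K_h*f-f\|^2,\qquad V(h)=b(h)+\frac{\|K\|^2}{nh},$$

so that $R(h)=V(h)-\|K_h*f\|^2/n$. Let $\varphi_K$ and $\varphi_f$ be the characteristic functions of $K$ and $f$. The ratio $(1-\varphi_K(t))/\min(t^2,1)$ is continuous and positive for $t\ne0$, and it has finite positive limits at zero and at infinity. By Plancherel's formula, $b(h)$ therefore lies between two constant multiples of

$$\int\min(h^4t^4,1)\,|\varphi_f(t)|^2\,dt.$$

This integral increases with $h$ and is at least $C^{-1}\min(h^4,1)$. Consequently

$$V(s)\le C\,[V(h)+V(h')]\quad\text{for $s$ between $h$ and $h'$},\tag{4.3}$$

and, on considering $h\le n^{-1/5}$ and $h\ge n^{-1/5}$ separately,

$$nV(h)\ge C^{-1}\max(n^{1/5},1/h).\tag{4.4}$$

Since $V(h)-R(h)\le\|f\|^2/n$, it follows from (4.4) that $V\le2R$ on $(0,\infty)$ for all large $n$.

**The derivative of the criterion.** With $\gamma=1-1/n$ and $M=\gamma K*K-2K$ we have

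$$\hat Q(h)=\frac{\|K\|^2}{nh}+\binom n2^{-1}\sum_{i<j}M_h(X_i-X_j).$$

Since $x(K*K)=2(xK)*K$, the function $N=-(xM)'$ equals $2(\gamma L*K-L)$, which is bounded and symmetric. For $x\ne0$ we have $M_h(x)-M_{h'}(x)=\int_{h'}^hN_s(x)\,ds/s$. Put

$$Z(s)=\binom n2^{-1}\sum_{i<j}N_s(X_i-X_j)-EN_s(X_1-X_2).$$

The observations are almost surely distinct. By (2.1) and Fubini's theorem, the left member of (4.1) is then $|\int_{h'}^hZ(s)\,ds/s|$. In view of (4.3) and $V\le2R$, the inequality (4.1) holds with

$$W_n=C\int_0^\infty\frac{|Z(s)|}{V(s)}\,\frac{ds}s.\tag{4.5}$$

It remains to bound $EW_n$.

**The variance of the derivative.** Here (2.2) is too crude, and we use the covariance count of Hoeffding (1948). Put $\psi=N_s*f$. Two terms of the sum in $Z(s)$ are independent if they have no index in common, and have covariance $\operatorname{Var}\psi(X_1)$ if they have exactly one. Each term has $2(n-2)$ neighbours of the latter kind. Thus

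$$EZ(s)^2\le\frac4n\int\psi^2f\,dx+\frac4{n^2}\,EN_s(X_1-X_2)^2.\tag{4.6}$$

The density of $X_1-X_2$ is at most $\|f\|^2$, so the last expectation is at most $\|f\|^2\|N\|^2/s\le C/s$.

Further, $\psi=2L_s*e$, where $e=\gamma K_s*f-f$ satisfies

$$\|e\|^2\le2b(s)+2\|K_s\|^2/n^2\le2V(s).$$

The inequalities of Cauchy–Schwarz and Young give

$$\int\psi^2f\,dx\le\sup|\psi|\;\|\psi\|\,\|f\|\le4\,\|L_s\|\Big(\int|L|\,dx\Big)\|e\|^2\,\|f\|\le\frac{CV(s)}{\sqrt s}.$$

With $z=n\sqrt s\,V(s)$, formula (4.6) now yields

$$EZ(s)^2/V(s)^2\le C(z^{-1}+z^{-2}).$$

Put $u=n^{1/5}s$. By (4.4) we have $z\ge C^{-1}n^{1/10}\max(u,1/u)^{1/2}$, and in particular $z\ge C^{-1}$. Hence $E|Z(s)|/V(s)\le Cz^{-1/2}$, and (4.5) gives

$$EW_n\le Cn^{-1/20}\int_0^\infty\min(u,1/u)^{1/4}\,\frac{du}u=8Cn^{-1/20}.$$

This proves (4.1) and (4.2).

## 5. Discussion and related work

Section 2 proves Rudemo's result in full, with an explicit constant. It needs no symmetric kernel, no projections, no averaging over permutations and no general variance inequality. The covariance count is also short, however, and when applied to (2.3) it gives the bound $4c^2/n$. Against that argument the gain is modest: no covariance has to be examined, and the constant is halved.

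The saving is larger in Section 4. The integral (4.5) controls all bandwidths at once, so no grid, chaining argument or concentration inequality is required. The derivative of the criterion was used by Hall & Marron (1987) to study the fluctuations of $\hat h$ for smooth densities, and bounding a supremum by the integral of a derivative is a standard device. We have not found (4.2) stated for all square integrable densities. That assumption cannot be relaxed, since $R(h)$ is otherwise infinite for every $h$. No sharpness is claimed for the exponent $1/20$.

The theorem of Stone (1984) is stronger in other respects. It holds almost surely, in several dimensions, and for the realized integrated squared error. These extensions, and the choice among infinitely many histograms, are not treated here.

## References

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71**, 353–360.

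Celisse, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.* **42**, 1879–1910.

Efron, B. & Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Hall, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11**, 1156–1174.

Hall, P. & Marron, J. S. (1987). Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probab. Theory Related Fields* **74**, 567–581.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms* **24**, 234–248.

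Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.

Nolan, D. & Pollard, D. (1987). U-processes: rates of convergence. *Ann. Statist.* **15**, 780–799.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9**, 65–78.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285–1297.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge University Press, Cambridge.
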